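# DICE: DIMENSION AND ILL-CONDITIONING IN EUCLIDEAN FLOW COMPARISON OF RANDOM MASKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

How much does comparison by flow-matching risk add to Blackwell's order, and how extreme must a flow be to overturn a preference? We study reports that hide a random subset of $k$ patches, each with $n$ coordinates, independently of the target. If the target has a density and finite variance, and $n\ge 2^{\lceil k/2\rceil-1}$, the two orders coincide: the largest relative excess Bayes risk over Gaussian-affine flows equals the Le Cam deficiency. For nondegenerate Gaussian targets, this threshold is sharp up to a polynomial factor in $k$. When $n=o(2^{k/2}k^{-7/4})$, one mask can win on every flow while its deficiency tends to one.

We then prove a lower bound on reversing flows. For a standard Gaussian target in large dimension $d$, we construct two coordinate masks such that one wins by more than 97% of the no-report risk on some flow. The other wins on every flow whose posterior precision keeps condition number below $\exp(c\sqrt{d/\log d})$, for an absolute constant $c>0$.

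## 1 INTRODUCTION

Side information lowers the error of velocity prediction in flow matching. PROVER (Anonymous, under review) calls such information a *report*, and characterizes when one report is at least as good as another on all Gaussian-affine flows. The criterion is dominance of posterior error matrices at every precision. The resulting order ranks some erasure reports that Blackwell's order cannot rank. Whenever the criterion fails, a normalized flow of increasing precision exhibits the failure.

Neither conclusion is quantitative. The first leaves open how far the order can depart from Blackwell's. The second leaves open whether a large failure can always be exhibited by a moderately anisotropic flow. Both questions are already substantial for random masks.

We locate the patch dimension at which the flow order passes from almost maximal disagreement with Blackwell's order to exact agreement. We then show that polynomially conditioned flows are not a complete test class, even for a standard Gaussian target and a reversal of nearly the largest possible size. Both results use a connection between posterior variance and *monotone span programs*. The dimension of a program supplies room for a reversal, and the lengths of its certificates govern conditioning.

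**A second coordinate per patch can break a preference.** Take four patches and a nondegenerate Gaussian target. Two masks hide the following sets:

| Probability | $4/31$ | $8/31$ | $4/31$ | $15/31$ |
|---|---|---|---|---|
| Mask $a$ | $\{1,2\}$ | $\{2,3\}$ | $\{3,4\}$ | nothing |
| Mask $b$ | $\{1,3\}$ | $\{1,4\}$ | $\{2,4\}$ | everything |

With scalar patches, $a$ is at least as good as $b$ on every flow. With two coordinates per patch, some flow strictly prefers $b$ (corollary 3.1). Theorem 2.2 describes this transition for many patches.

**From existence of a witness to its cost.** Theorem 2.4 gives masks for which scalar patches already permit a reversal, but no patch dimension permits a well-conditioned one. The construction starts from linear equations whose inconsistency is exponentially small. Spreading their variables across an expander hides the inconsistency from local inspection, and a spectral argument turns this into a risk inequality.

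## 2 THE FLOW ORDER OF MASKS AND ITS TWO LIMITS

Let $H\in L^2(\Omega;\mathbb R^d)$ have a density. Its $d=kn$ coordinates form $k\ge2$ patches of size $n$. For $U\subseteq[k]$, write $\mathbb R^U$ for the vectors supported on the patches in $U$.

A *mask* $a$ is a law $\mu_a$ on subsets of $[k]$. Its report is $S_a=(U,H_{U^c})$, where the hidden set $U\sim\mu_a$ is independent of $H$. There is no shared context. The subscript $0$ denotes the mask that hides everything.

| Object | Depends on | Measures |
|---|---|---|
| $r_{M,v}(U)$ | Posterior precision, direction, hidden set | Gaussian posterior variance |
| $\rho(a,b)$ | Masks and target | Worst relative excess flow risk of $a$ |
| $\Delta(a,b)$ | Masks | Error in simulating $b$ from $a$ |

### 2.1 Flow risk and deficiency

A *flow* $F$ is an admissible path in PROVER's sense. Its state is $Q_t=A_tZ+B_tH$, with independent standard Gaussian $Z$. The coefficients run from $(I,0)$ to $(0,I)$. They are absolutely continuous, are $C^1$ in the interior, and have square-integrable derivatives, and $A_t$ is invertible for $t<1$. Put

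$$R_t=A_t^{-1}B_t,\qquad \Lambda_t=R_t^\top R_t,\qquad W_t=(A_t\dot R_t)^\top(A_t\dot R_t).$$

Call a flow *regular* if it is smooth, $A_tA_t^\top+B_tB_t^\top=I$, and $\dot\Lambda_t\succ0$ in the interior.

Let $\mathsf R_a(\Lambda)=\mathbb E\operatorname{Cov}(H\mid S_a,\Lambda^{1/2}H+Z)$. We use two results from PROVER. By its equation (2.3), the optimal velocity risk is

$$R_a^*(F)=\int_0^1\langle W_t,\mathsf R_a(\Lambda_t)\rangle_{\rm F}\,dt. \tag{2.1}$$

By its Theorem 2.1, if $\mathsf R_a(\Lambda)\preceq\mathsf R_b(\Lambda)$ fails at some $\Lambda\succ0$, then $R_a^*(F)>R_b^*(F)$ for some regular flow.

Since $H$ has a density and $R_t$ is nonconstant, $R_0^*(F)>0$. Define

$$\rho(a,b)=\sup_F\frac{(R_a^*(F)-R_b^*(F))_+}{R_0^*(F)},\qquad 
\Delta(a,b)=\max_{\mathcal A}\{\mu_a(\mathcal A)-\mu_b(\mathcal A)\},$$

where $\mathcal A$ ranges over families closed under taking supersets. Thus $a$ dominates $b$ in the flow order exactly when $\rho(a,b)=0$.

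**Lemma 2.1 (Deficiency of masks).** *The number $\Delta(a,b)$ is the least total-variation distance between the laws of $(H,S_b)$ and $(H,S')$, over garblings $S'$ of $S_a$. In particular, $\Delta(a,b)=0$ exactly when $a$ Blackwell-dominates $b$. Moreover, $\rho(a,b)\le\Delta(a,b)\le1$.*

For $M\succ0$ and $v\in\mathbb R^d$, set $r_{M,v}(\varnothing)=0$ and

$$r_{M,v}(U)=v_U^\top(M_{UU})^{-1}v_U=\sup_{0\ne x\in\mathbb R^U}\frac{\langle v,x\rangle^2}{x^\top Mx}. \tag{2.2}$$

If $H$ is Gaussian with covariance $\Sigma\succ0$, conditioning gives

$$v^\top\mathsf R_a(\Lambda)v=\mathbb E_{\mu_a}r_{M,v},\qquad M=\Sigma^{-1}+\Lambda. \tag{2.3}$$

All our examples begin with two laws $\alpha,\beta$ and give $a$ an advantage of size $\delta$:

$$\mu_a=(1-\delta)\alpha+\delta\mathbf 1_{\varnothing},\qquad 
\mu_b=(1-\delta)\beta+\delta\mathbf 1_{[k]}. \tag{2.4}$$

Here $\mathbf 1_U$ is a point mass. For a Gaussian target, (2.3) shows that

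$$\mathbb E_\alpha r_{M,v}-\mathbb E_\beta r_{M,v}\le\delta\,r_{M,v}([k])\ \text{ for all }v
\quad\Longrightarrow\quad
\mathsf R_b(\Lambda)-\mathsf R_a(\Lambda)\succeq\delta^2\mathsf R_0(\Lambda). \tag{2.5}$$

### 2.2 The dimension at which the orders coincide

**Theorem 2.2 (Dimension threshold).**

*(i) If $n\ge2^{\lceil k/2\rceil-1}$, then $\rho(a,b)=\Delta(a,b)$ for every pair of masks and every finite-variance target with a density.*

*(ii) There is an absolute constant $C$ with the following property. For every $k\ge2$ and $n\ge1$, there are masks with*

$$\Delta(a,b)\ge1-Cnk^{7/4}2^{-k/2}$$

*such that $R_a^*(F)<R_b^*(F)$ for every flow and every nondegenerate Gaussian target.*

Part (ii) splits the sets of size $\lfloor k/2\rfloor$ at random between the two masks. The functions (2.2) have too few level sets to detect the split. Part (i) combines the following lemma with the span-program bound of Nir (2026).

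**Lemma 2.3 (Span programs give flows).** *Let $\mathcal A,\mathcal B$ be nonempty families of subsets of $[k]$. Suppose that vectors $u_U\in\mathbb R^U$ and $w_V\in\mathbb R^{V^c}$ satisfy*

$$\langle u_U,w_V\rangle=1\qquad(U\in\mathcal A,\ V\in\mathcal B). \tag{2.6}$$

*If $0\le\gamma<\mu_a(\mathcal A)+\mu_b(\mathcal B)-1$, then every finite-variance target with a density has a regular flow with $R_a^*(F)-R_b^*(F)>\gamma R_0^*(F)$.*

### 2.3 The conditioning of a reversing flow

Write $\operatorname{cond}M=\lambda_{\max}(M)/\lambda_{\min}(M)$.

**Theorem 2.4 (Every witness can be ill-conditioned).** *There is an absolute constant $c>0$ such that, for every sufficiently large $k$ and every $0<\delta<1/3$, there are masks $a,b$ on $[k]$ with the following properties. For every patch dimension $n\ge1$ and every Gaussian target with covariance $\Sigma\succ0$:*

*(i) some regular flow satisfies $R_a^*(F)-R_b^*(F)>(1-3\delta)R_0^*(F)$;*

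*(ii) $\mathsf R_b(\Lambda)-\mathsf R_a(\Lambda)\succeq\delta^2\mathsf R_0(\Lambda)$ at every $\Lambda\succeq0$ for which*

$$\operatorname{cond}(\Sigma^{-1}+\Lambda)\le\delta^2\exp\!\big(c\sqrt{k/\log k}\big). \tag{2.7}$$

*In particular, $a$ strictly wins on every flow that satisfies (2.7) at all interior times.*

Taking $n=1$ and $\delta=0.01$, and decreasing $c$, gives the statement in the abstract.

A coupling with $U\subseteq V$ would make the first mask better at every precision. We instead construct a *signed* coupling in which violations of inclusion nearly cancel. View a kernel on finite sets as an operator between their uniform $L^2$ spaces, through $(\Gamma g)(x)=\mathbb E_y\Gamma(x,y)g(y)$.

**Lemma 2.5 (Signed coupling).** *Let $x,y$ be independent and uniform, and let $U_x,V_y\subseteq[k]$ have laws $\alpha,\beta$. Suppose that $\Gamma1=1$ and $\|\Gamma\|\le1$, and that every kernel*

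$$\Gamma_i(x,y)=\Gamma(x,y)\mathbf 1\{i\in U_x\setminus V_y\}$$

*has norm at most $\theta$. Then, in every patch dimension and for all $M\succ0$ and $v$,*

$$\mathbb E_\alpha r_{M,v}-\mathbb E_\beta r_{M,v}\le2\theta\sqrt{\operatorname{cond}M}\;r_{M,v}([k]).$$

The difficulty is to make $\theta$ tiny while retaining (2.6) with scalar patches. Our starting point is the system

$$\ell_0=1,\qquad \ell_j=2\ell_{j+1}\quad(0\le j\le N),\qquad \ell_{N+1}=0.$$

A weighted sum of these equations reads $1=0$, which supplies (2.6). Yet $\ell_j=2^{-j}$ almost solves them. Sections A.4 and A.5 disguise these fractions as sums of random integers and convert the disguise into $\Gamma$.

## 3 CONSEQUENCES FOR MASK CHOICE

**Large patches leave no room beyond garbling.** The two orders agree whenever $k\le2\lfloor\log_2n\rfloor+2$. For example, they agree on all channel masks of a $16\times32\times32$ latent that has a density and finite variance. For Gaussian targets with $n\to\infty$, flow dominance is compatible with deficiency $1-o(1)$ once $k\ge2\log_2n+4\log_2\log_2n$. For four patches, the threshold in theorem 2.2(i) is exact.

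**Corollary 3.1 (Four patches).** *For the masks in section 1 and any nondegenerate Gaussian target, $\rho(a,b)=0$ if $n=1$, whereas $\rho(a,b)\ge1/31$ if $n\ge2$.*

**Clocks and rotations cannot replace anisotropy.** Theorem 2.4(ii) is a matrix inequality, so it holds for every velocity metric. No carrier rotation or change of clock can reverse the preference along a precision curve satisfying (2.7).

For an invertible patchwise block-diagonal matrix $G$, equation (2.2) gives $r_{G^\top MG,G^\top v}=r_{M,v}$. It therefore suffices that (2.7) hold after such a rescaling. For a standard Gaussian target, fixed $\delta$ and large $k$, this covers every diagonal precision history.

**Both separations persist for strongly log-concave targets with bounded curvature.** Suppose $H$ has density $e^{-\Phi}$, where $\Phi\in C^2$ and $\Sigma^{-1}\preceq\nabla^2\Phi\preceq\chi\Sigma^{-1}$. The negative log-posterior of $H_U$ has Hessian between $M_{UU}$ and $\chi M_{UU}$. The Brascamp–Lieb and Cramér–Rao inequalities therefore place its covariance between $\chi^{-1}(M_{UU})^{-1}$ and $(M_{UU})^{-1}$.

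Replace $a$ by the mask that uses $a$ with probability $1/\chi$ and otherwise hides nothing. Every strict Gaussian matrix preference for $a$ then carries over to $H$. If $\delta<1/(1+\chi)$ in (2.4), our first construction retains deficiency at least $(1-\delta)/\chi-\delta>0$. The second retains a reversing flow, by lemma 2.3.

## 4 RELATED WORK

Blackwell (1953) and Le Cam (1964) developed exact and approximate comparison of experiments. For masks, these reduce to monotone coupling (Strassen, 1965). PROVER is the closest earlier work. It supplies the flow order, its reachability theorem and a Blackwell-incomparable erasure example. It gives no dimension threshold or conditioning bound.

Guo et al. (2011) study how Gaussian-channel error curves cross. Our high-precision limit is a conditional matrix form of the MMSE-dimension calculation of Wu & Verdú (2011). Cover & Van Campenhout (1977) realize arbitrary monotone rankings of measurement subsets in Gaussian models. Comparing random masks requires the risk values themselves, and theorem 2.2 determines when those values are rich enough.

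Span programs originate with Karchmer & Wigderson (1993), and (2.6) is a standard formulation (Gál, 2001). Nir (2026) proves that every access structure has a linear scheme over every finite field with at most $2^{\lceil k/2\rceil-1}+1$ elements per share. We write out a real version and claim no novelty for that step. Our converse adapts counting arguments for span programs (Rónyai et al., 2001) to averages of posterior variances.

Lemma 2.5 is a one-directional relative of the negative-weight adversary method (Høyer et al., 2007). We use Sherstov's (2011) pattern matrices and the encoding of constraints by sets used by Göös & Pitassi (2018). Pitassi & Robere (2017) and Jeffery (2019) use pattern matrices to bound the *size* of exact and approximate monotone span programs. Our program has only one vector per patch, and the lower bound concerns conditioning.

Chains that force large coefficients appear in proof complexity (Raghavendra & Weitz, 2017). Hiding a value from probes by additive sharing follows Ishai et al. (2003). The discrete Gaussian estimates are standard in lattice theory (Banaszczyk, 1993), and we derive the forms needed below.

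## 5 CONCLUSION

For masks of Gaussian targets, the flow order becomes Blackwell's order at patch dimension $2^{k/2}$, up to polynomial factors. Even with scalar patches, a nearly maximal reversal can require condition number $\exp(\Omega(\sqrt{k/\log k}))$. These are worst-case statements about Bayes risks. The polynomial gap in the first result and the optimal growth rate in the second remain open.

## A PROOFS OF THE TWO LIMITS AND THEIR CONSEQUENCES

### A.1 Deficiency and the passage to flows

*Proof of lemma 2.1.* Apply max-flow/min-cut to the relation $U\subseteq V$. It gives a coupling of $\mu_a,\mu_b$ with $\Pr(U\not\subseteq V)=\Delta(a,b)$. Given $S_a$, draw $V$ from this coupling and output $(V,H_{V^c})$ whenever $U\subseteq V$. This simulates $S_b$ with error at most $\Delta(a,b)$.

Conversely, a garbling has probability zero of reporting a hidden patch exactly, because $H$ has a density. Let $\mathcal A$ be upward closed. Consider the event that the reported hidden set lies outside $\mathcal A$ and all reported values are correct. It has probability $1-\mu_b(\mathcal A)$ for $S_b$, and at most $1-\mu_a(\mathcal A)$ for any garbling of $S_a$. This gives the matching lower bound.

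For a fixed flow, the risk of hiding $U$, divided by $R_0^*(F)$, is increasing in $U$ and lies in $[0,1]$. Integrating over its level sets gives $\rho\le\Delta$. □

**Lemma A.1 (High precision).** *If $H\in L^2$ has a density, then for every mask $a$, every $M\succ0$ and every $v$,*

$$\lim_{s\to\infty}s\,v^\top\mathsf R_a(sM)v=\mathbb E_{\mu_a}r_{M,v}.$$

*Proof.* Fix the hidden set $U$. The Gaussian observation is equivalent to $Y=H+s^{-1/2}G$, with independent $G\sim\mathcal N(0,M^{-1})$. Knowing $(Y,H_{U^c})$ is equivalent to knowing $(Y,G_{U^c})$. The scaled risk is thus

$$\mathbb E\operatorname{Var}(\langle v,G\rangle\mid Y,G_{U^c}).$$

By continuity of translations in $L^1$, the law of $(G,Y)$ converges in total variation to that of the independent pair $(G,H)$. Bayes squared risk for a bounded prediction target is continuous under this convergence. Truncating $\langle v,G\rangle$ changes the square root of the risk by at most the $L^2$ truncation error, uniformly in $s$. The limit is therefore $\operatorname{Var}(\langle v,G\rangle\mid G_{U^c})=r_{M,v}(U)$. □

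*Proof of lemma 2.3.* Let $\Pi$ project orthogonally onto $\{u_U:U\in\mathcal A\}^\perp$. By (2.6), the vector $v=(I-\Pi)w_V$ is independent of $V$, and $\langle v,u_U\rangle=1$. For $\varepsilon>0$, put

$$M=vv^\top+\varepsilon I+\varepsilon^{-1}\Pi,\qquad r=r_{M,v}.$$

For $x\in\mathbb R^V$ we have $\langle w_V,x\rangle=0$, so $\langle v,x\rangle=-\langle w_V,\Pi x\rangle$. Equation (2.2) now gives

$$r([k])\le1,\qquad r(U)\ge\frac1{1+\varepsilon\|u_U\|^2},\qquad r(V)\le\varepsilon\|w_V\|^2.$$

For small $\varepsilon$, it follows that $\mathbb E_{\mu_a}r-\mathbb E_{\mu_b}r>\gamma r([k])$. Lemma A.1 gives

$$v^\top(\mathsf R_a-\mathsf R_b-\gamma\mathsf R_0)(sM)\,v>0$$

for large $s$. Apply PROVER's Theorem 2.1 to the auxiliary masks

$$\tfrac12\mu_a+\tfrac12\mathbf 1_\varnothing,\qquad 
\tfrac12\mu_b+\tfrac\gamma2\mathbf 1_{[k]}+\tfrac{1-\gamma}2\mathbf 1_\varnothing.$$

Risk is linear in the mask law, so their risk difference is $\tfrac12(R_a^*-R_b^*-\gamma R_0^*)$. It is positive on some regular flow. □

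### A.2 The dimension threshold

*Proof of theorem 2.2(i).* By lemma 2.1 we may assume $\Delta(a,b)>0$. Let $\mathcal A$ attain it, and let $\mathcal B$ be its complement. Both families are nonempty.

Split $[k]$ into parts $J_1,J_2$ of size at most $\lceil k/2\rceil$. In patch $i\in J_1$, label coordinate vectors $e_{i,T}$ by the sets $T\subseteq J_1$ containing $i$. In patch $i\in J_2$, label them by the sets $T\subseteq J_2$ omitting $i$. This uses at most $2^{\lceil k/2\rceil-1}$ coordinates per patch.

For $U\in\mathcal A$ and $V\in\mathcal B$, write $U_j=U\cap J_j$ and $V_j=V\cap J_j$. Set

$$u_U=\sum_{i\in U_1}e_{i,U_1}+\sum_{\substack{T\subseteq J_2\\U_1\cup T\notin\mathcal A}}e_{\min(U_2\setminus T),T},$$

$$w_V=\sum_{\substack{T\subseteq J_1\\T\cup V_2\in\mathcal A}}e_{\min(T\setminus V_1),T}+\sum_{i\in J_2\setminus V_2}e_{i,V_2}.$$

The minima exist because $\mathcal A$ is upward closed. The supports lie in $U$ and $V^c$ respectively, and

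$$\langle u_U,w_V\rangle=\mathbf 1\{U_1\cup V_2\in\mathcal A\}+\mathbf 1\{U_1\cup V_2\notin\mathcal A\}=1.$$

Lemma 2.3 gives $\rho\ge\Delta$, and lemma 2.1 gives equality. □

*Proof of theorem 2.2(ii).* If the asserted lower bound is nonpositive, let $a$ hide nothing and $b$ hide everything. By choosing $C$ large, we may therefore assume $2d^2\le2^k$.

For nonempty $U$, the sign of $r_{M,v}(U)-t$ is that of

$$v_U^\top\operatorname{adj}(M_{UU})v_U-t\det M_{UU}.$$

For $U=\varnothing$ it is that of $-t$. These $2^k$ polynomials have degree at most $d+1$ in $p=(d+1)(d+2)/2\le2d^2$ variables.

Warren's (1968) theorem states that $q\ge p$ real polynomials of degree at most $D$ in $p$ variables have at most $(4eDq/p)^p$ strict sign patterns. Consider the families $\{U:r_{M,v}(U)>t\}$, with $t$ different from all values of $r_{M,v}$. Their number is at most $(4e2^k)^p<e^{4d^2k}$.

Form $m=\lfloor\frac12\binom{k}{\lfloor k/2\rfloor}\rfloor$ disjoint pairs from the collection of sets of size $\lfloor k/2\rfloor$. Independently and uniformly assign one member of each pair to $\alpha$ and the other to $\beta$. Make both laws uniform on their assigned sets. Put

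$$\delta=\sqrt{8d^2k/m}=O(nk^{7/4}2^{-k/2}).$$

As above, we may assume $\delta<1/2$.

For a fixed family $\mathcal C$, the difference $\alpha(\mathcal C)-\beta(\mathcal C)$ is an average of $m$ independent centered variables in $[-1,1]$. By Hoeffding's inequality, it exceeds $\delta$ with probability at most $e^{-m\delta^2/2}=e^{-4d^2k}$. Some assignment therefore keeps the difference at most $\delta$ for every family counted above.

Integrating over $0<t<r_{M,v}([k])$ gives the hypothesis of (2.5) for all $M$. By (2.1), the masks (2.4) satisfy $R_a^*<R_b^*$ on every flow. The upward closure of the support of $\alpha$ misses the support of $\beta$, so $\Delta(a,b)\ge1-2\delta$. □

### A.3 A projection identity and its uses

Fix $M,v$ and abbreviate $r=r_{M,v}$. Let $p_U\in\mathbb R^U$ be $(M_{UU})^{-1}v_U$ extended by zeros, and put $q_V=v-Mp_V$. Then $q_V$ vanishes on $V$, and

$$p_U^\top Mp_U=r(U),\qquad q_V^\top M^{-1}q_V=r([k])-r(V). \tag{A.1}$$

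Writing $(\cdot)_i$ for the component in patch $i$, we have

$$K(U,V):=r(U)-p_U^\top Mp_V=\langle p_U,q_V\rangle=\sum_{i\in U\setminus V}\langle(p_U)_i,(q_V)_i\rangle. \tag{A.2}$$

*Proof of lemma 2.5.* Put $A=\mathbb E_\alpha r$ and $B=\mathbb E_\beta r$. Multiply (A.2) by $\Gamma(x,y)$ and average. The identity $\Gamma1=1$, the operator bounds and Cauchy–Schwarz give

$$A\le\sqrt{AB}+\theta\sqrt{\mathbb E\|p_{U_x}\|^2\;\mathbb E\|q_{V_y}\|^2}.$$

By (A.1), $\|p_U\|^2\le r([k])/\lambda_{\min}(M)$ and $\|q_V\|^2\le\lambda_{\max}(M)r([k])$. The result follows from $\sqrt{AB}\le(A+B)/2$. □

*Proof of corollary 3.1.* The masks have the form (2.4) with $\delta=15/31$. The laws $\alpha,\beta$ put weights $(1/4,1/2,1/4)$ on $(12,23,34)$ and $(13,14,24)$ respectively. The upward closure of the first three sets gives $\Delta\ge1/31$. Theorem 2.2(i) settles $n\ge2$.

For $n=1$, normalize $r([4])=1$. It suffices to prove $A-B\le15/16$, where $A=\mathbb E_\alpha r$ and $B=\mathbb E_\beta r$. Equations (A.1) and (A.2) give

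$$r(U)-\sqrt{r(U)r(V)}\le K(U,V)\le1.$$

If $K(U,V)\le0$ for a pair in the two supports, then $r(U)\le r(V)$, and hence $A-B\le3/4$. Otherwise, because the patches are scalar, (A.2) gives

$$K(23,14)=\frac{K(23,13)K(12,14)}{K(12,13)}+\frac{K(23,24)K(34,14)}{K(34,24)}.$$

The left side and both denominators are at most one. Since $st\ge s+t-1$ on $[0,1]^2$, the four numerator factors sum to at most three. Using $K(U,V)\ge r(U)-\sqrt{r(V)}$ and Jensen's inequality, we get $A\le3/4+\sqrt B$. Together with $A\le1$, this gives $A-B\le15/16$. □

### A.4 An inconsistency hidden from local inspection

**Lemma A.2 (Nearly consistent local laws).** *For every sufficiently large integer $D$, there are an integer $m$ and $O(D^2\log D)$ functions $\phi_\tau:\{\pm1\}^m\to\mathbb R$ with*

$$\sum_\tau\phi_\tau\equiv1. \tag{A.3}$$

*Each $\phi_\tau$ depends only on a set $T_\tau$ of at most 13 bits. There are also probability laws $\pi_T$ on $\{\pm1\}^m$, indexed by $T\subseteq[m]$ with $|T|\le D$, such that:*

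*(a) if $T\subseteq T'$, the marginals of $\pi_T$ and $\pi_{T'}$ on $T$ are within total variation $2^{-D}$;*

*(b) if $T_\tau\subseteq T$, then $\pi_T(\phi_\tau\ne0)\le2^{-D}$.*

*Proof.* There is an absolute $h>0$ such that every sufficiently large even $N$ admits a cubic graph on $[N]$ in which each set $S$ of at most $N/2$ vertices has at least $h|S|$ outgoing edges (Bollobás, 1988). Choose the least even $N>5D(1+2/h)$, and orient such a graph.

**The equations.** Introduce shares $\ell_{j,i}$ for $1\le j\le N$ and $i\in[N]$. Introduce edge variables $f_{j,e}$ for $0\le j\le N$. Fix the constants $\ell_{0,i}=\mathbf 1\{i=1\}$ and $\ell_{N+1,i}=0$. For $0\le j\le N$ and $i\in[N]$, define

$$E_{j,i}=\ell_{j,i}-2\ell_{j+1,i}-(\operatorname{div}f_j)_i.$$

There are $O(N^2)$ variables, and each $E_{j,i}$ involves at most five. Divergences sum to zero, so telescoping gives

$$\sum_{j,i}2^jE_{j,i}\equiv1. \tag{A.4}$$

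Let $\mathcal L$ be the lattice of integer solutions of the homogeneous equations, obtained by replacing $\ell_0$ with zero.

For each vertex $i$, define a real assignment $\zeta^i$ as follows. Set $\ell_{j,i}=2^{-j}$ for $1\le j\le N$. Let $f_0$ be a unit current along a simple path, with divergence $e_1-e_i$. Set all other variables to zero. Then $\|\zeta^i\|^2\le N$.

Throughout $\zeta^i+\mathcal L$, every variable except the shares at $i$ is an integer. Every equation $E_{j,i'}=0$ holds there, except $E_{N,i}=0$.

**Discrete Gaussian laws.** For a real vector $o$, let $P_o$ be the law on $o+\mathcal L$ with weights proportional to $e^{-\pi\|\zeta\|^2/N^2}$. Denote its normalizing sum by $\Theta(o)$. Pairing opposite lattice vectors gives the first inequality below, and Poisson summation in the span of $\mathcal L$ gives the second:

$$e^{-\pi\|o\|^2/N^2}\Theta(0)\le\Theta(o)\le\Theta(0).$$

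Completing the square yields

$$\mathbb E_{P_o}e^{2\pi\langle u,\zeta\rangle/N^2}
=e^{\pi\|u\|^2/N^2}\frac{\Theta(o-u)}{\Theta(o)}
\le e^{\pi(\|u\|^2+\|o\|^2)/N^2}.$$

Apply Markov's inequality with $u$ equal to $\pm N^2$ times each coordinate vector. For $\|o\|\le N$, this gives

$$P_o(\|\zeta\|_\infty\ge N^2)=O(N^2e^{-\pi N^2}). \tag{A.5}$$

Now let $X$ be a set of variables. Suppose that $0\ne g\in\mathcal L$ vanishes on $X$ and $\|g\|^2\le5N$. We claim that, uniformly in $o$ and $t\in\mathbb R$,

$$d_{\rm TV}\big(P_o|_X,\ P_{o+tg}|_X\big)=O(e^{-\pi N/5}). \tag{A.6}$$

Partition $o+\mathcal L$ into lines $\zeta+\mathbb Zg$. The coordinates in $X$ are constant on each line and unchanged by translation through $tg$. By one-dimensional Poisson summation, the translated line has weight

$$e^{-\pi\|\zeta_\perp\|^2/N^2}\frac N{\|g\|}\left(1+O(e^{-\pi N^2/\|g\|^2})\right),$$

where $\zeta_\perp$ is the component orthogonal to $g$. The leading factor is independent of $t$, which proves (A.6).

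**Moving the fractional shares.** Let $|X|\le5D$. Delete each edge $e$ for which some $f_{j,e}$ belongs to $X$. Call a vertex *$X$-good* if none of its shares belongs to $X$ and its remaining component has more than $N/2$ vertices.

Expansion bounds the total size of the smaller components by $2|X|/h$. Thus good vertices exist. If $X\subseteq X'$, every $X'$-good vertex is $X$-good.

Take distinct $X$-good vertices $i,i'$. Let $\omega$ be a unit current along a remaining simple path, with divergence $e_{i'}-e_i$. For $1\le j\le N$, define $g_j$ by

$$\ell_j=e_{i'}-e_i,\qquad f_j=\omega,\qquad f_{j-1}=-2\omega,$$

with all other variables zero. Each $g_j$ belongs to $\mathcal L$, vanishes on $X$, and has squared norm at most $5N$.

In $\sum_j2^{-j}g_j$, the edge variables in layers $1,\dots,N-1$ cancel. Layer $0$ equals $-\omega$, and layer $N$ equals $2^{-N}\omega$. Hence

$$\zeta^i+\sum_{j=1}^N2^{-j}g_j\in\zeta^{i'}+\eta+\mathcal L,$$

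where the only nonzero part of $\eta$ is $f_N=2^{-N}\omega$. Applying (A.6) $N$ times compares $P_{\zeta^i}$ with $P_{\zeta^{i'}+\eta}$ on $X$.

To remove $\eta$, translate the latter law by $-\eta$. This leaves $X$ unchanged. Its density relative to $P_{\zeta^{i'}}$ is proportional to $e^{-2\pi\langle\eta,\zeta\rangle/N^2}$. On the box $\|\zeta\|_\infty\le N^2+1$, the exponent is $O(N2^{-N})$. Equation (A.5) bounds the mass outside that box under both laws. For large $D$, we conclude that

$$d_{\rm TV}\big(P_{\zeta^i}|_X,\ P_{\zeta^{i'}}|_X\big)=O(Ne^{-\pi N/5})\le2^{-D}. \tag{A.7}$$

**Passing to bits.** Choose $B=O(\log N)$ with $2^B>N^2$. Represent each variable by binary digits, as $\sum_{l<B}2^lb_l-2^Bb_B$. Then

$$E_{j,i}=\sum_{l=0}^B2^lE_{j,i}^{(l)},$$

where $E_{j,i}^{(l)}$ involves one digit of each variable in the equation. It is an integer of absolute value at most six.

For each equation introduce carries $c_1,\dots,c_B\in\{-8,\dots,7\}$, using four bits each, and put $c_0=c_{B+1}=0$. Define

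$$\phi_{j,i,l}=2^{j+l}\big(E_{j,i}^{(l)}+c_l-2c_{l+1}\big).$$

There are $O(N^2\log N)$ such functions, each involving at most $5+8=13$ bits. The carries telescope, so (A.4) gives (A.3). If an equation holds, the choices

$$c_l=2^{-l}\sum_{l'<l}2^{l'}E_{j,i}^{(l')}$$

are integers in the allowed range and make all its functions vanish.

Encode a real assignment as follows. Give a variable its correct digits if it is an integer in range, and zero digits otherwise. Give an equation its correct carries if its variables are integers in range that satisfy it, and zero carries otherwise. Each bit is then a function of at most five real variables, its *parents*.

For a set $T$ of at most $D$ bits, let $X(T)$ be their parents. Choose an $X(T)$-good vertex $i$, and let $\pi_T$ be the law of the encoding under $P_{\zeta^i}$. Equation (A.7) proves (a).

If $T_\tau\subseteq T$, all variables of the corresponding equation belong to $X(T)$. None is a share at $i$, so they are integers and satisfy the equation. They lie in range except with the probability in (A.5), which proves (b). Finally, identify bits with signs. □

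### A.5 From local laws to masks

*Proof of theorem 2.4.* Take the functions and laws of lemma A.2. Let

$$x=(s,\sigma)\in\{1,2\}^m\times\{\pm1\}^m,\qquad y\in\{\pm1\}^{m\times2}$$

be independent and uniform. Set $z_j(x,y)=\sigma_jy_{j,s_j}$.

**The masks and the reversal.** Create a patch $(\tau,\xi)$ for each $\tau$ and each possible restriction $\xi$ of $x$ to $T_\tau$. This requires at most $4^{13}$ patches per function, and so $O(D^2\log D)$ patches in total. Choose $D=\Theta(\sqrt{k/\log k})$ so that at most $k$ are needed. Any remaining patches belong to neither of the sets

$$U_x=\{(\tau,\xi):\xi=x_{T_\tau}\},\qquad 
V_y=\{(\tau,\xi):\phi_\tau(z(\xi,y))=0\}.$$

Let $\alpha,\beta$ be the laws of these sets, and define $a,b$ by (2.4).

Use the first coordinate of each patch. Let $u_x$ be the indicator of $U_x$, and let $w_y$ have entry $\phi_\tau(z(\xi,y))$ at $(\tau,\xi)$. Then $u_x\in\mathbb R^{U_x}$ and $w_y\in\mathbb R^{V_y^c}$. By (A.3),

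$$\langle u_x,w_y\rangle=\sum_\tau\phi_\tau(z(x,y))=1.$$

Choose one representative for each distinct set. Lemma 2.3 applies to the supports of $\alpha,\beta$ with $\gamma=1-3\delta<1-2\delta$. This proves (i).

**The signed coupling.** Write $\chi_T(z)=\prod_{j\in T}z_j$. For any function $g=\sum_T\widehat g(T)\chi_T$, the kernel $g(z(x,y))$ has operator norm

$$\max_T2^{-|T|/2}|\widehat g(T)|. \tag{A.8}$$

This is Sherstov's pattern-matrix formula. To check it, apply the operator to the characters of $y$. A character using both entries in some row is sent to zero. The character $\prod_{j\in T}y_{j,t_j}$ is sent to $\widehat g(T)\chi_T(\sigma)\mathbf 1\{s_T=t\}$. These images are orthogonal and have the norms appearing in (A.8).

Define

$$\Psi=\sum_{|T|\le D}(\mathbb E_{\pi_T}\chi_T)\chi_T,\qquad \Gamma(x,y)=\Psi(z(x,y)).$$

The constant coefficient of $\Psi$ is one, and all its coefficients have absolute value at most one. Therefore $\Gamma1=1$ and $\|\Gamma\|=1$.

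Put $\iota_\tau=\mathbf 1\{\phi_\tau\ne0\}$. The kernel $\Gamma_{(\tau,\xi)}$ is obtained from $(\Psi\iota_\tau)(z(x,y))$ by setting some rows to zero, which cannot increase its norm. We have

$$\widehat{\Psi\iota_\tau}(T)=\sum_{J\subseteq T_\tau}\widehat{\iota_\tau}(J)\,\widehat\Psi(T\triangle J). \tag{A.9}$$

Every such coefficient has absolute value at most $2^{13}$.

If $|T|\le D-13$, put $T'=T\cup T_\tau$. By property (a), each $\widehat\Psi(T\triangle J)$ is within $2^{1-D}$ of $\mathbb E_{\pi_{T'}}\chi_{T\triangle J}$. Thus (A.9) is within $2^{14-D}$ of $\mathbb E_{\pi_{T'}}[\iota_\tau\chi_T]$. By property (b), this expectation has absolute value at most $2^{-D}$.

Equation (A.8) now bounds every $\|\Gamma_i\|$ by

$$\theta=\max\{2^{15-D},\ 2^{13}2^{-(D-13)/2}\}=O(2^{-D/2}).$$

For the unused patches, $\Gamma_i=0$.

By lemma 2.5, the hypothesis of (2.5) holds whenever $\operatorname{cond}M\le\delta^2/(4\theta^2)$. Since $D=\Theta(\sqrt{k/\log k})$, this includes (2.7) for a sufficiently small absolute $c>0$ and all large $k$. This proves (ii), and (2.1) gives the assertion about flows. □
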